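\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\Large\bfseries The bias of the noisy exchange algorithm: Sharp rates in the
number of auxiliary draws and in the dimension}

\vspace{4mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent The noisy exchange algorithm replaces an intractable
Metropolis--Hastings ratio by an average of $N$ unbiased estimates. Alquier,
Friel, Everitt and Boland proved that the resulting chain stays within
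$O(N^{-1/2})$ of the ideal chain in total variation. We show that this rate can
be attained but is exceptional. Under their assumptions the error is $O(1/N)$ on
average over exponential tilts of the prior, and it is $O(1/N)$ without averaging
for log-concave priors and symmetric proposals. We then determine the dependence
on the number $d$ of parameters. For smooth, strongly log-concave posteriors on
$\R^d$ and Gaussian random walk proposals, the worst-case bias has order
$\min\{1,\,1/N+\sqrt d/N^2\}$ for all $N$ beyond a constant. Thus
$N\gg d^{1/4}$ is necessary and sufficient for a vanishing bias, whereas the
usual perturbation argument asks for $N\gg d^2$. In this regime the bound holds
in $\chi^2$ distance, with a transient term that decays on a time scale of
order $d$.

\paragraph{Keywords and Phrases:} Markov chain Monte Carlo; exchange algorithm;
intractable likelihoods; perturbation bounds.
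\end{abstract}

\section{Introduction}

The likelihood of a Gibbs random field contains a normalising constant which
depends on the parameter and can rarely be computed. The Metropolis--Hastings
algorithm for the posterior is then unavailable. The exchange algorithm of Murray
\textit{et al.}~\cite{MGM} estimates the missing ratio of constants from one
simulated data set, and leaves the posterior invariant. Averaging $N$ such
estimates brings the chain closer to Metropolis--Hastings, but introduces a bias.
Each estimate costs a simulation of the field, so it matters how large $N$ has to
be. (Andrieu \textit{et al.}~\cite{MHAAR} remove the bias by modifying the
algorithm. Our subject is the unmodified one.)

Alquier \textit{et al.}~\cite[Theorem 3.2]{AFEB} combined a stability theorem of
Mitrophanov~\cite{Mit} with a variance bound. On a bounded parameter space, they
obtained
\begin{equation}\label{old}
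\sup_{n,\theta_0}\|\delta_{\theta_0}P^n-\delta_{\theta_0}\hat P^n\|
\le \mathcal C/\sqrt N ,
\end{equation}
where $P$ and $\hat P$ are the ideal and noisy kernels. Their constant is
exponential in the size of the sufficient statistic. Rudolf and
Schweizer~\cite{RS} and Negrea and Rosenthal~\cite{NR} relaxed the underlying
assumption of uniform ergodicity. Medina-Aguayo \textit{et al.}~\cite{MLR,MRS}
treated Monte Carlo within Metropolis, with a general bound
\cite[Corollary 16]{MRS} which is again of order $N^{-1/2}$. See~\cite{RSQ} for a
survey. These arguments multiply a one-step error by a mixing or relaxation time.
For a well-tuned random walk in dimension $d$ this time is at least of order $d$,
which leads to $N\gg d^2$. For certain Gibbs samplers, Lin
\textit{et al.}~\cite{LLS,LSZ} replace the time by its square root. A bound of
that form, applied to a one-step error of $N^{-1/2}$, would still require
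$N\gg d$.

The closest precedent for a faster rate is due to Nicholls
\textit{et al.}~\cite{NFW}. They couple a noisy chain with the exact penalty
method of Ceperley and Dewing~\cite{CD}, and find a discrepancy of order $1/N$ per
step. Their argument assumes that the estimator has the same asymptotic variance
for a move and for its reverse. The noisy exchange algorithm does not have this
property, and we shall see that its bias can be as large as $N^{-1/2}$.

In this paper we find the correct rates. Section~\ref{general} gives two general
tools. The first shows that unbiased noise matters only when the acceptance ratio
is close to one. The second shows that the failure of detailed balance can be
smoothed before it is estimated. In Section~\ref{gibbs} we sharpen~\eqref{old}
in its original setting (Theorem~\ref{bounded}), and prove our main result, a
bias bound of order $1/N+\sqrt d/N^2$ on $\R^d$ (Theorem~\ref{main}).
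Section~\ref{lower} gives matching lower bounds. The proofs are collected in
Appendix~\ref{proofs}.

\section{Noisy MCMC with an unbiased ratio}\label{general}

Let $\pi$ be a positive density on $\Theta\subseteq\R^d$ and $h(\theta'|\theta)$
a positive proposal density. We write $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$ and
\[
\alpha=\frac{\pi(\theta')h(\theta|\theta')}{\pi(\theta)h(\theta'|\theta)},
\qquad \ell=\log\alpha,\qquad a=\min(1,\alpha),\qquad
\Delta g=g(\theta')-g(\theta).
\]
The kernel $P$ accepts a proposal with probability $a$. The kernel $\hat P$
replaces $\alpha$ by $\hat\alpha=\alpha W$, where $W\ge0$ has mean one and is
drawn afresh from a law depending on $(\theta,\theta')$. It therefore accepts with
probability $\hat a=\E\min(1,\alpha W)$. We put $\psi=a-\hat a$, so that
$\psi=\psi_W(\ell)$ with
\[
\psi_W(\lambda)=\min(1,e^\lambda)-\E\min(1,e^\lambda W).
\]

\subsection{The loss of acceptance probability}

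\begin{lemma}\label{loss}
Let $W\ge0$ have mean one, and let $\bar\lambda=\min(1,|\lambda|)$. Then
\begin{equation}\label{loss1}
0\le\psi_W(\lambda)\le\min(1,e^\lambda)\,
\E\big[|W-1|\one_{\{|W-1|\ge\bar\lambda/2\}}\big].
\end{equation}
If $\E W^4<\infty$ and $q\in C^2(\R)$ vanishes outside $[-1,1]$, then, for an
absolute constant $C$,
\begin{equation}\label{loss2}
\Big|\int q\,\psi_W\,{\rm d}\lambda-\tfrac12 q(0)\Var(W)\Big|
\le C\|q\|_{C^2}\big(|\E(W-1)^3|+\E(W-1)^4\big).
\end{equation}
\end{lemma}

\begin{cor}\label{cor}
Suppose that $P$ is uniformly ergodic, so that
$\Gamma=\sum_{n\ge0}\sup_{\theta,\theta'}
\|\delta_\theta P^n-\delta_{\theta'}P^n\|$ is finite. Then
\[
\sup_{n,\theta_0}\|\delta_{\theta_0}P^n-\delta_{\theta_0}\hat P^n\|
\le\Gamma\sup_\theta\int h(\theta'|\theta)\,a\,
\E\big[|W-1|\one_{\{|W-1|\ge\bar\ell/2\}}\big]\,{\rm d}\theta'.
\]
\end{cor}

\begin{rmk}\rm
Corollary 2.3 of~\cite{AFEB} uses the larger quantity
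$\E|\hat\alpha-\alpha|=\alpha\,\E|W-1|$, and the gain comes from the indicator.
The passage from one step to $n$ steps is the standard one, as in~\cite{Mit}. The
fact that randomisation lowers the acceptance probability is also well known;
see~\cite{NFW}.
\end{rmk}

\subsection{The defect of detailed balance}

For functions of $(\theta,\theta')$, let $\E$ denote expectation under
$\theta\sim\pi$, $\theta'\sim h(\cdot|\theta)$, and let $\E_\theta$ denote
expectation given $\theta$. Define
\[
j(\theta,\theta')=\hat a(\theta,\theta')-\alpha\,\hat a(\theta',\theta)
=e^{\ell}\psi_{W'}(-\ell)-\psi_W(\ell),
\]
where $W'$ is the weight for the reverse move. Call a bounded function $F$ a
\emph{flow} if $\pi(\theta)h(\theta'|\theta)F(\theta,\theta')$ is antisymmetric.
Then $j$ is a flow, and for bounded $g$,
\begin{equation}\label{Lambda}
\Lambda(g):=\pi(\hat Pg-g)=\tfrac12\E[j\,\Delta g]=-\E[j\,g(\theta)].
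\end{equation}
The last equality holds for every flow. The function $j$ is concentrated near
$\{\ell=0\}$, and its positive and negative parts may nearly cancel. The next
lemma makes this cancellation usable, even when $g$ has no regularity.

\begin{lemma}\label{smooth}
Let $\Theta=\R^d$ and $h(\cdot|\theta)=\cN(\theta,\sigma^2I)$. Put
\[
TF(\theta,\xi)=\E_\eta\, F\Big(\theta,\frac{\theta+\xi}2+\sigma\eta\Big),
\qquad\eta\sim\cN\big(0,\tfrac34I\big).
\]
Then $\E[TF]=\E[F]$ for bounded $F$. If $F$ is a flow and $g$ is bounded, then
$-\E[F\,g(\theta)]=\E[TF\,\Delta g]$.
\end{lemma}

\begin{rmk}\rm
The proof sends the flow between two points through a random third point, in the
spirit of the path comparisons of Diaconis and Saloff-Coste~\cite{DSC}. The
operator $T$ is an Ornstein--Uhlenbeck operator acting on the increment.
\end{rmk}

\section{The noisy exchange algorithm}\label{gibbs}

\subsection{Gibbs random fields}

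Let $f(y|\theta)=\exp\{\theta\cdot s(y)-A(\theta)\}$ be a density with respect to
a fixed measure on a space $Y$, so that $e^{A}$ is the intractable constant. The
prior is $\pi_0$, and the target is the posterior
$\pi(\theta)\propto\pi_0(\theta)f(y|\theta)$, which we write as
$\pi\propto e^{-U}$. Having proposed $\theta'$, the noisy exchange algorithm draws
$y_1',\dots,y_N'$ independently from $f(\cdot|\theta')$ and uses
\[
\hat\alpha=\frac{\pi_0(\theta')h(\theta|\theta')}{\pi_0(\theta)h(\theta'|\theta)}
\,\frac1N\sum_{i=1}^Ne^{(\theta'-\theta)\cdot(s(y)-s(y_i'))}=\alpha W,
\qquad W=\frac1N\sum_{i=1}^N\frac{f(y_i'|\theta)}{f(y_i'|\theta')}.
\]

\subsection{Guarantees on a bounded parameter space}

The setting of~\eqref{old} is the following.

\medskip
\noindent{\bf (A)} $Y$ is finite, $\Theta$ is bounded, and $\pi_0$ and $h$ are
bounded above and away from zero.

\begin{thm}\label{bounded}
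Under {\bf (A)} the following hold, with constants $\mathcal C$ independent of
$N$.
\begin{itemize}
\item[(i)] Suppose that, for some $\gamma\in[0,1]$ and $M<\infty$,
\begin{equation}\label{margin}
{\rm Leb}\{\theta'\in\Theta:|\ell(\theta,\theta')|\le t|\theta'-\theta|\}
\le Mt^\gamma\quad\text{for all }\theta\in\Theta,\ t>0.
\end{equation}
Then
$\sup_{n,\theta_0}\|\delta_{\theta_0}P^n-\delta_{\theta_0}\hat P^n\|
\le\mathcal C N^{-(1+\gamma)/2}$.
\item[(ii)] If $\Theta$ is convex, $\pi_0$ is log-concave, $h$ is symmetric and
$s(Y)$ lies in no affine hyperplane, then
\[
\sup_{n,\theta_0}\|\delta_{\theta_0}P^n-\delta_{\theta_0}\hat P^n\|
\le\mathcal C/N .
\]
\item[(iii)] Let $P_z,\hat P_z$ be the kernels for the prior proportional to
$\pi_0(\theta)e^{z\cdot\theta}$. With no assumption other than {\bf (A)},
\[
\sup_{\theta_0}\int_{|z|\le1}\sup_n
\|\delta_{\theta_0}P_z^n-\delta_{\theta_0}\hat P_z^n\|\,{\rm d}z
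\le\mathcal C/N .
\]
\end{itemize}
\end{thm}

Condition~\eqref{margin} always holds with $\gamma=0$, so part (i)
contains~\eqref{old}.

\subsection{Guarantees in high dimension}

We now take $\Theta=\R^d$ and allow any space $Y$. Fix $L>0$, $\kappa\ge1$ and
$\tau>0$.

\medskip
\noindent{\bf (B1)} $A$ is finite and
$\nabla^2A(\theta)={\rm Cov}_\theta(s)\preceq LI$ for all $\theta$.

\noindent{\bf (B2)} $U$ is $C^2$ and $(L/\kappa)I\preceq\nabla^2U\preceq LI$.

\noindent{\bf (B3)} $h(\cdot|\theta)=\cN(\theta,\sigma^2I)$ with
$\sigma^2=\tau^2/(Ld)$, and $d\ge100\tau^2$.

\medskip
\noindent Assumption {\bf (B3)} is the usual scaling of a random walk
proposal~\cite{RGG,ALPW}. Write
$\chi(\mu)=\|{\rm d}\mu/{\rm d}\pi-1\|_{L^2(\pi)}$, and recall that
$2\|\mu-\pi\|\le\chi(\mu)$.

\begin{thm}\label{main}
There is $K=C(\tau)\kappa^{c_*}$, with $c_*$ an absolute constant, such that the
following holds under {\bf (B1)}--{\bf (B3)}. For every $N\ge1$, the noisy chain
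converges from every starting point to a unique invariant law $\pi_N$, and
\begin{equation}\label{bias}
\|\pi_N-\pi\|\le K\Big(\frac1N+\frac{\sqrt d}{N^2}\Big).
\end{equation}
If $N\ge Kd^{1/4}$, then for every $n\ge0$ and every $\mu$ with
$\chi(\mu)<\infty$,
\begin{equation}\label{finite}
\chi(\mu\hat P^n)\le e^{-n/(Kd)}\chi(\mu)
+K\Big(\frac1N+\frac{\sqrt d}{N^2}\Big).
\end{equation}
\end{thm}

\begin{rmk}\rm
Every Gibbs random field with $|s|\le\mathcal S$ and prior
$\cN(0,\varsigma^2I)$ satisfies {\bf (B1)} and {\bf (B2)} with
$L=\mathcal S^2+\varsigma^{-2}$ and $\kappa=1+\varsigma^2\mathcal S^2$. The
constant $K$ is then polynomial in $\mathcal S$.
\end{rmk}

\begin{rmk}\rm
Let $v/N$ and $v'/N$ be the variances of $W$ and $W'$. By~\eqref{loss2}, the
smoothed defect $Tj$ has size about $|v-v'|/N+1/N^2$. Given the midpoint of a
move, $v-v'$ is odd in the increment, and Gaussian concentration makes it
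$O(d^{-1/2})$. So the symmetry assumed in~\cite{NFW} holds approximately in high
dimension. Multiplying by $\sqrt d$, the square root of the relaxation time, gives
the rate in~\eqref{bias}.
\end{rmk}

\section{Lower bounds}\label{lower}

\begin{thm}\label{sharp}
\begin{itemize}
\item[(i)] There is a model satisfying {\bf (A)} with
$\liminf_N\sqrt N\|\pi_N-\pi\|>0$.
\item[(ii)] There is a model satisfying the assumptions of
Theorem~\ref{bounded}(ii) with $\liminf_NN\|\pi_N-\pi\|>0$. For each
$\tau\le1/10$, the same holds for a model satisfying {\bf (B1)}--{\bf (B3)} with
$d=\kappa=1$.
\item[(iii)] Let $f(\cdot|\theta)=\cN(\theta/2,I/2)$, $\pi_0=\cN(0,2I)$ and $y=0$,
so that $L=\kappa=1$. Assume {\bf (B3)}. There are $c,N_0>0$, depending only on
$\tau$, such that
\[
\|\pi_N-\pi\|\ge c\min\{1,\sqrt d/N^2\}
\quad\text{whenever }N\ge N_0\text{ and }d\ge N_0N^2.
\]
\end{itemize}
\end{thm}

When $d<N_0N^2$ we have $\sqrt d/N^2\le\sqrt{N_0}/N$. Parts (ii) and (iii),
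together with Theorem~\ref{main}, therefore give the following.

\begin{cor}
Fix $\kappa\ge1$ and $\tau\le1/10$. Let $\mathcal B(d,N)$ be the supremum of
$\|\pi_N-\pi\|$ over all models with at most $d$ parameters which satisfy
{\bf (B1)}--{\bf (B3)}. For all $d\ge1$ and all $N$ larger than a constant
depending on $\tau$,
\[
\mathcal B(d,N)\asymp\min\Big\{1,\frac1N+\frac{\sqrt d}{N^2}\Big\},
\]
with constants depending only on $\kappa$ and $\tau$.
\end{cor}

Some restriction on $N$ is needed, since the algorithm is exact for $N=1$.

\section{Conclusion}

The bias of the noisy exchange algorithm is usually much smaller than the
standard deviation of its estimated ratio. For well-conditioned posteriors, the
number of auxiliary draws only has to outgrow $d^{1/4}$, and this exponent cannot
be lowered. We have not tried to optimise the power of $\kappa$. We have also
assumed, as in~\eqref{old}, that the auxiliary draws are exact and independent. It
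would be useful to extend the results to draws produced by an inner Markov chain.

\appendix
\section{Proofs}\label{proofs}

Throughout, $u=\theta'-\theta$, $r=|u|$, $x=(\theta+\theta')/2$ and
$\Psi(t)=\min(1,|t|^{-3})$. Both $\Psi(t)$ and $|t|\Psi(t)$ are integrable on
$\R$. For the noisy exchange algorithm, $X=f(y'|\theta)/f(y'|\theta')$ with
$y'\sim f(\cdot|\theta')$ is one of the terms averaged in $W$. We put $v=\Var(X)$,
and $v'$ is the same variance for the reverse move.

\bigskip
\noindent{\it Proof of Lemma~\ref{loss}.}
Since $\E W=1$, we have $\psi_W(\lambda)=\E G_\lambda(W)$, where
\begin{equation}\label{hinge}
G_\lambda(w)=(1-e^\lambda w)_+\quad(\lambda\ge0),\qquad
G_\lambda(w)=(e^\lambda w-1)_+\quad(\lambda<0).
\end{equation}
In both cases $G_\lambda(w)\le\min(1,e^\lambda)|w-1|$. Also $G_\lambda(w)=0$ when
$|w-1|<\bar\lambda/2$, because $|e^{-\lambda}-1|\ge\bar\lambda/2$. This
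proves~\eqref{loss1}.

Next, let $F(w)=\int q(\lambda)\min(1,e^\lambda w)\,{\rm d}\lambda$. Then
$\int q\,\psi_W=F(1)-\E F(W)$ and
\begin{equation}\label{Fpp}
F''(w)=-q(-\log w)/w^2 .
\end{equation}
This vanishes outside $[1/e,e]$, so $|F'''|$ and $|F''''|$ are at most
$C\|q\|_{C^2}$. Taylor's formula at $w=1$ gives~\eqref{loss2}. $\square$

\bigskip
\noindent{\it Proof of Corollary~\ref{cor}.}
As $\psi\ge0$, we have
$\|\delta_\theta P-\delta_\theta\hat P\|=\E_\theta\psi=:\epsilon(\theta)$. The
identity $\hat P^n-P^n=\sum_{i<n}\hat P^i(\hat P-P)P^{n-1-i}$ and Dobrushin's
contraction inequality give
\begin{equation}\label{telescope}
\|\delta_{\theta_0}P^n-\delta_{\theta_0}\hat P^n\|
\le\Gamma\sup_i\hat P^i\epsilon(\theta_0).
\end{equation}
Now apply~\eqref{loss1}. $\square$

\bigskip
\noindent{\it Proof of Lemma~\ref{smooth}.}
Let $\xi=x+\sigma\eta$, with $\eta$ independent of $(\theta,\theta')$. Given
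$\theta$, the vectors $\theta'-\theta$ and $\xi-\theta$ are jointly Gaussian and
centred, with covariances $\sigma^2I$ and cross-covariance $\sigma^2I/2$. So
$(\theta',\xi)$ is exchangeable given $\theta$, and $\E[TF]=\E[F]$.

The law of $\xi$ given $(\theta,\theta')$ is symmetric in $\theta$ and $\theta'$.
Hence $\E[F(\theta,\theta')g(\xi)]=0$ for a flow $F$, and
\[
-\E[F\,g(\theta)]=\E[F(\theta,\theta')(g(\xi)-g(\theta))]
=\E[F(\theta,\xi)(g(\theta')-g(\theta))]=\E[TF\,\Delta g].\quad\square
\]

\bigskip
\noindent{\it Proof of Theorem~\ref{bounded}.}
Here constants may depend on the model, but not on $N$. We have
$|\log X|\le2r\max_Y|s|$, so $|X-1|\le Cr$ and $\E(W-1)^4\le Cr^4/N^2$. Since
$\ell$ is bounded, \eqref{loss1} and Markov's inequality give
\begin{equation}\label{envA}
\psi\le CN^{-1/2}\,\Psi(\sqrt N\ell/r).
\end{equation}
Since $\ell$ and $\log W$ are bounded, $a\ge\hat a\ge c>0$. So both kernels
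satisfy Doeblin's condition, and $\Gamma<\infty$.

(i) By~\eqref{margin},
\[
\int_\Theta\Psi(\sqrt N\ell/r)\,{\rm d}\theta'
\le\int_0^1M\big(N^{-1/2}t^{-1/3}\big)^\gamma{\rm d}t\le\tfrac32MN^{-\gamma/2}.
\]
Combine this with~\eqref{envA} and~\eqref{telescope}.

(ii) The matrix $\nabla^2A$ is continuous and positive definite on $\R^d$, so $U$
is $m_0$-strongly convex on $\Theta$ for some $m_0>0$. Along a ray from $\theta$,
the function $\ell+m_0r^2/2$ is concave in $r$ and vanishes at $r=0$. Therefore
\begin{equation}\label{ray}
r\longmapsto\ell/r+m_0r/2\quad\text{is non-increasing}.
\end{equation}
So $\{|\ell|\le tr\}$ meets each ray in a set of length at most $4t/m_0$. Polar
coordinates give~\eqref{margin} with $\gamma=1$.

(iii) The tilt replaces $\ell$ by $\ell+z\cdot u$ and leaves $W$ unchanged. The
constants $c$, $C$ and $\Gamma$ above can be chosen uniformly in $|z|\le1$.
Integrating~\eqref{envA} first over the component of $z$ along $u$ gives
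$\int_{|z|\le1}\epsilon_z(\theta)\,{\rm d}z\le C/N$ for every $\theta$.

The law $\delta_{\theta_0}\hat P_z^i$ is the sum of an atom at $\theta_0$ and a
density $p_i$, with $p_0=0$ and $p_{i+1}\le(1-c)p_i+\sup h$. Hence
$p_i\le c^{-1}\sup h$. The right side of~\eqref{telescope} is thus at most
$C\{\epsilon_z(\theta_0)+\int_\Theta\epsilon_z(\theta)\,{\rm d}\theta\}$, and we
integrate over $z$. $\square$

\bigskip
\noindent{\it Proof of Theorem~\ref{main}.}
After rescaling $\theta$ and $s$ we may take $L=1$, so that
$\sigma^2=\tau^2/d\le1/100$. The constants $C,c>0$ now depend only on $\tau$. The
symbols $\lesssim$ and $O(\cdot)$ hide a factor $C$ times an absolute power of
$\kappa$. All test functions $g$ are bounded. Put $R=1+5\tau$ and
\[
\omega({\rm d}\theta,{\rm d}\theta')
=\pi(\theta)h(\theta'|\theta)\,a\,{\rm d}\theta\,{\rm d}\theta',
\qquad\cE(g)=\tfrac12\int(\Delta g)^2{\rm d}\omega .
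\]
The measure $\omega$ is symmetric and its marginals are at most $\pi$. The aim of
Steps 1--6 is to bound $\Lambda(g)$ and $\Lambda(g^2)$ in terms of $\cE(g)$.

\step{Step 1: the ideal chain.}
We claim that, if $\pi(g)=0$ and $\pi(B)>0$, then
\begin{equation}\label{poincare}
\pi(g^2)\lesssim d\,\cE(g),\qquad
\pi(g^2\one_B)\lesssim\Big(1+\frac d{\log(2/\pi(B))}\Big)\cE(g).
\end{equation}
For $t\le1/2$ let $\Phi(t)=\inf\{\omega(B\times B^c)/\pi(B):0<\pi(B)\le t\}$. We
use two results of Andrieu \textit{et al.}~\cite[Section 1.1 and
Corollary 16]{ALPW}.
\begin{itemize}
\item If $\E_\theta a\ge a_0$ for all $\theta$, then
$\|\delta_\theta P-\delta_{\theta'}P\|
\le\|h(\cdot|\theta)-h(\cdot|\theta')\|+1-a_0$.
\item Suppose that $\|\delta_\theta P-\delta_{\theta'}P\|\le1-\varepsilon$ whenever
$r\le\delta$. Let $\mathcal I$ be a positive, continuous, concave minorant of the
isoperimetric profile of $\pi$, symmetric about $1/2$. Then
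$\Phi(t)\ge\frac\varepsilon4\min\{1,\delta\,\mathcal I(t/2)/t\}$.
\end{itemize}
Since $\ell(\theta,\theta+u)+\ell(\theta,\theta-u)\ge-r^2$, we may take
$a_0=\frac12e^{-\tau^2/2}$, $\delta=a_0\sigma$ and $\varepsilon=a_0/2$. By Bakry
and Ledoux~\cite{BL}, we may take for $\mathcal I$ the Gaussian isoperimetric
function divided by $\sqrt\kappa$. This is at least $ct\sqrt{\log(1/t)/\kappa}$ for
$t\le1/2$. Hence $\Phi(t)^{-2}\lesssim1+d/\log(1/t)$.

Cheeger's inequality now gives the first part of~\eqref{poincare}, and with it the
second part when $\pi(B)>1/4$. Otherwise put $t=\sqrt{\pi(B)}$ and
$g_1=(|g|-\sqrt{\pi(g^2)/t})_+$, so that $\pi(g_1>0)\le t$. By the co-area formula
and Cauchy--Schwarz,
\[
\Phi(t)\pi(g_1^2)\le\tfrac12\int|\Delta(g_1^2)|\,{\rm d}\omega
\le\sqrt{2\cE(g)\pi(g_1^2)}.
\]
Thus $\pi(g^2\one_B)\le2\pi(g_1^2)+2t\,\pi(g^2)\lesssim(\Phi(t)^{-2}+td)\cE(g)$.
As $t\le1/\log(1/t)$, the claim follows.

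\step{Step 2: the size of the defect.}
For $m\ge1$, {\bf (B1)} gives
\[
\E X^m=\exp\{A(\theta'-mu)-mA(\theta)+(m-1)A(\theta')\}\le e^{m(m-1)r^2/2}.
\]
It also gives $\E\exp\{z\cdot(s(y')-\nabla A(\theta'))\}\le e^{|z|^2/2}$ for all
$z$. With $X_t=f(y'|\theta'-tu)/f(y'|\theta')$,
\[
X-1=-\int_0^1u\cdot\big(s(y')-\nabla A(\theta'-tu)\big)X_t\,{\rm d}t .
\]
H\"older's inequality yields
$\|X-1\|_m\le C_mr(1+r)e^{(2m-1)r^2/2}$. By the Marcinkiewicz--Zygmund inequality,
\begin{equation}\label{moments}
\|W-1\|_m+\|W'-1\|_m\le C_mN^{-1/2}re^{mr^2}\qquad(m\ge2).
\end{equation}
We use this with $m=4$ in~\eqref{loss1}, noting that
$e^\ell\min(1,e^{-\ell})=a$. This gives
\begin{equation}\label{env}
\psi+|j|\le Ca\,e^{17r^2}\times
\begin{cases}
N^{-1/2}&\text{always},\\
rN^{-1/2}\,\Psi(\sqrt N\ell/r)&\text{if }|\ell|\le1,\\
N^{-2}&\text{if }|\ell|\ge1/2.
\end{cases}
\end{equation}

We have $\E e^{17r^2}\le C$ and $\E e^{r^2/(4\sigma^2)}=2^{d/2}$. For $r>R$ we have
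$e^{17r^2}\le e^{-2d}e^{r^2/(4\sigma^2)}$, so
$\E[e^{17r^2}\one_{r>R}]\le e^{-d}$. Let $\varpi$ be the density of $r$. For
$0\le b\le1/(4\sigma^2)$ the function $e^{br^2}\varpi(r)/r^{d-1}$ is decreasing,
and so $re^{br^2}\varpi(r)\le d\int_0^\infty e^{bt^2}\varpi(t)\,{\rm d}t$. Thus
$re^{17r^2}\varpi(r)$ is at most $Cd$ for all $r$, and at most $de^{-d}$ for $r>R$.
Finally, \eqref{ray} with $m_0=1/\kappa$ gives
$\int_0^\infty\Psi(\sqrt N\ell/r)\,{\rm d}r\le6\kappa/\sqrt N$ on each ray.
Integrating~\eqref{env} in polar coordinates, we obtain for every $\theta$
\begin{equation}\label{crude}
\E_\theta|j|\lesssim\min(N^{-1/2},d/N),\qquad
\E_\theta[|j|\one_{r>R}]\lesssim de^{-d}/N .
\end{equation}

\step{Step 3: splitting the flow.}
Let $S=\{\theta:\sqrt d/(5\kappa)\le|\nabla U(\theta)|\le3\sqrt d\}$. We first
check that
\begin{equation}\label{S}
\pi(S^c)\le2e^{-d}.
\end{equation}
From $U(\theta-z)\le U(\theta)-z\cdot\nabla U(\theta)+|z|^2/2$ we get
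$\pi(e^{z\cdot\nabla U})\le e^{|z|^2/2}$. Averaging over $z\sim\cN(0,I/2)$ gives
$\pi(e^{|\nabla U|^2/4})\le2^{d/2}$, so $\pi(|\nabla U|>3\sqrt d)\le e^{-d}$. The
set $\{|\nabla U|<\sqrt d/(5\kappa)\}$ lies in the ball of radius $\sqrt d/5$ about
the mode. With $Z_0=\int e^{-|z|^2/2}{\rm d}z$, this ball has volume at most
$e^{d/2}5^{-d}Z_0\le e^{-d}Z_0$. The density $\pi$ is at most $1/Z_0$ because
$\nabla^2U\preceq I$. This proves~\eqref{S}.

If $\sqrt d<70R\kappa$, put $\zeta=0$. Otherwise put
\[
\zeta(\theta,\theta')=\min\big\{1,\big(2R+1-r-{\rm dist}(x,S)\big)_+\big\}.
\]
In the second case $\zeta=1$ when $\theta\in S$ and $r\le R$. In both cases $\zeta$
is symmetric and $2$-Lipschitz in $\theta'$, and it vanishes unless $r\le3R$ and
${\rm dist}(\theta,S)\le3R$. Fix a smooth even function $\varphi:\R\to[0,1]$, equal
to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $(-1,1)$. Then $j$ is the sum of
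the three flows
\[
j_0=j(1-\zeta),\qquad j_1=j\zeta\varphi(\ell),\qquad
j_2=j\zeta(1-\varphi(\ell)).
\]
By~\eqref{env} and~\eqref{crude},
\begin{equation}\label{easy}
|j_2|\lesssim\frac a{N^2},\qquad
\E_\theta|j_0|\lesssim\one_{S^c}(\theta)\min\Big(\frac1{\sqrt N},\frac dN\Big)
+\frac1{Nd}.
\end{equation}
When $\sqrt d<70R\kappa$, the second bound holds because $d\lesssim1$.

\step{Step 4: cancellation in $Tj_1$.}
Let $H=\{(\theta,\theta'):|\ell|\le1,\ r\le4R\}$ and
\[
D=\log\frac{1+v}{1+v'}
=A(x-\tfrac32u)-3A(x-\tfrac12u)+3A(x+\tfrac12u)-A(x+\tfrac32u).
\]
Both $\log(1+v)$ and $\log(1+v')$ lie in $[0,r^2]$. So on $H$ we have $|D|\le C$
and $|v-v'|\le C|D|$. By {\bf (B1)}, the gradient of $D$ in $u$ has norm at most
$3r$ for fixed $x$, and at most $4r$ for fixed $\theta$. We show that
\begin{equation}\label{key}
(Tj_1)^2\lesssim a^2\Big(\frac1{N^4}+\frac{d^{-1}+\beta}{N^2}\Big),
\qquad\text{where }\beta=T(D^2\one_H).
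\end{equation}

{\it Reduction to a line.}
Fix the argument $(\theta,\xi)$ of $Tj_1$, and let
$\theta'=(\theta+\xi)/2+\sigma\eta$. We may assume that $\sqrt d\ge70R\kappa$ and
${\rm dist}(\theta,S)\le3R$, since otherwise $j_1(\theta,\cdot)=0$. Put
$\nu=\nabla U(\theta)/|\nabla U(\theta)|$ and $t=\nu\cdot\eta$, and let $p$ be the
$\cN(0,3/4)$ density. Condition on $\eta-t\nu$. Then $\theta'$ moves along a line at
speed $\sigma$ as $t$ varies. On the interval of $t$ where $r\le4R$,
\[
-\ell'(t)=\sigma\,\nu\cdot\nabla U(\theta')
\in\sigma\Big[\frac{\sqrt d}{5\kappa}-7R,\ 3\sqrt d+7R\Big]
\subseteq\Big[\frac\tau{10\kappa},4\tau\Big],
\qquad|\ell''(t)|\le\sigma^2 .
\]
Suppose that $j_1\ne0$ at some point of the line. There $r\le3R$ and
$|\ell|\le1$. Moving $t$ by up to $R/\sigma$ in either direction keeps $r\le4R$, and
the full move changes $\ell$ by at least $R\sqrt d/(10\kappa)>2$. So
$I=\{t:(\theta,\theta')\in H\}$ is an interval which $\ell$ maps bijectively onto
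$[-1,1]$. Its length satisfies $1\lesssim|I|\lesssim1$, and $j_1$ vanishes off $I$.

Let $t_0\in I$ be the zero of $\ell$, and let
$p_*=\max_{i\le2}\sup_I|p^{(i)}|$. The substitution $\lambda=\ell(t)$ gives
\[
\int j_1\,p\,{\rm d}t=\int_{-1}^1\varphi(\lambda)Q(\lambda)\,j\,{\rm d}\lambda,
\qquad Q=\zeta\,p(t)/|\ell'(t)| .
\]
On $I$ we have $|t-t_0|\lesssim|\lambda|$ and
$t-t_0=\lambda/\ell'(t_0)+O(\sigma^2)$, while $\zeta$ and $1/\ell'$ vary by
$O(\sigma)$. Expanding $p$ at $t_0$ gives
\begin{equation}\label{Q}
Q(\lambda)=c_0+c_1\lambda+O\big(p_*(\sigma+\lambda^2)\big),\qquad
|Q|+|c_0|+|c_1|\lesssim p_* .
\end{equation}

{\it Freezing the weights.}
Let $W_t,W_t'$ be the two weights at the point $t\in I$. Fix $\lambda$ with
$0<|\lambda|\le1$. The function $G_\lambda$ in~\eqref{hinge} is $e$-Lipschitz, is at
most $|w-1|$, and vanishes when $|w-1|<|\lambda|/2$. For fixed data, the product
$G_\lambda(W_t)\prod_if(y_i'|\theta')$ is absolutely continuous in $t$.
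Differentiating it and using Fubini's theorem, we get for almost every $t\in I$
\[
|\partial_t\psi_{W_t}(\lambda)|\le
\E\Big[\big(e|\partial_tW_t|+|W_t-1|\,|\Sigma_t|\big)
\one_{\{|W_t-1|\ge|\lambda|/2\}}\Big],
\]
where $\Sigma_t=\sigma\sum_i\nu\cdot(s(y_i')-\nabla A(\theta'))$ is the score. Here
$\partial_tW_t$ is an average of copies of
$-\sigma X\,\nu\cdot(s(y')-\nabla A(\theta'))$. Step 2 gives
$\|\partial_tW_t\|_2\le C\sigma$, $\|\Sigma_t\|_4\le C\sigma\sqrt N$ and
$\|W_t-1\|_6\le C/\sqrt N$. By the Cauchy--Schwarz and Markov inequalities,
\[
|\partial_t\psi_{W_t}(\lambda)|\le C\sigma\,\Psi(\sqrt N\lambda).
\]
The same bound holds for $W_t'$, for which the sampling law $f(\cdot|\theta)$ is
fixed and there is no score term. Put
$j^\circ(\lambda)=e^\lambda\psi_{W'_{t_0}}(-\lambda)-\psi_{W_{t_0}}(\lambda)$.
Then
\begin{equation}\label{freeze}
\int_{-1}^1|j-j^\circ|\,{\rm d}\lambda
\lesssim\sigma\int|\lambda|\Psi(\sqrt N\lambda)\,{\rm d}\lambda
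\lesssim\sigma/N .
\end{equation}

{\it The frozen integral.}
By~\eqref{loss1}, $\int_{-1}^1|\lambda|^i\psi_W\,{\rm d}\lambda\le C\,\E|W-1|^{i+2}$
for $i=0,2$. Hence $\int_{-1}^1|j^\circ|\le C/N$ and
$\int_{-1}^1\lambda^2|j^\circ|\le C/N^2$. Now apply~\eqref{loss2} to $W_{t_0}$ with
$q(\lambda)=\varphi(\lambda)(c_0+c_1\lambda)$, and to $W'_{t_0}$ with
$e^{-\lambda}q(-\lambda)$. Both test functions equal $c_0$ at zero. Since
$\E(W-1)^3=\E(X-1)^3/N^2$, we get
\[
\int q\,j^\circ\,{\rm d}\lambda=\frac{c_0\,(v'-v)(t_0)}{2N}+O(p_*/N^2).
\]
Together with~\eqref{Q} and~\eqref{freeze}, this gives
\[
\Big|\int j_1\,p\,{\rm d}t\Big|
\lesssim p_*\Big(\frac1{N^2}+\frac{\sigma+|D(t_0)|}N\Big).
\]
For every $t\in I$ we have $|D(t_0)|\le|D(t)|+O(\sigma)$. The inequality
$\sup_I|F|\le|I|^{-1}\int_I|F|+\int_I|F'|$ gives
$p_*\lesssim\int_I(1+|t|)^3p\,{\rm d}t$. Therefore
\[
\Big|\int j_1\,p\,{\rm d}t\Big|\lesssim
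\int\one_H\Big(\frac1{N^2}+\frac{\sigma+|D|}N\Big)(1+|t|)^3p\,{\rm d}t .
\]
This also holds, trivially, on lines where $j_1$ vanishes.

{\it Averaging over lines.}
Integrating over $\eta-t\nu$ and using Cauchy--Schwarz,
\[
Tj_1(\theta,\xi)^2\lesssim
\Big(\frac1{N^4}+\frac{\sigma^2+\beta(\theta,\xi)}{N^2}\Big)\,
\E_\eta\big[(1+|t|)^6\one_H\big].
\]
On $H$ we have $|\nabla U(\theta)\cdot u|\le1+8R^2$. Since
$\xi-\theta=2u-2\sigma\eta$ and $\sigma|\nabla U(\theta)|\le4\tau$, it follows that
on $H$
\[
U(\xi)-U(\theta)\le\nabla U(\theta)\cdot(\xi-\theta)+\tfrac12|\xi-\theta|^2
\le C+8\tau|t|+4\sigma^2|\eta|^2 .
\]
So $\one_H\le C\,a(\theta,\xi)^2\exp(16\tau|t|+8\sigma^2|\eta|^2)$. As
$\E_\eta e^{16\sigma^2|\eta|^2}\le C$, Cauchy--Schwarz gives
$\E_\eta[(1+|t|)^6\one_H]\le C\,a(\theta,\xi)^2$. This proves~\eqref{key}.

\step{Step 5: the two variances are close.}
We show that, for $\pi(g)=0$,
\begin{equation}\label{beta}
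\int\beta\,{\rm d}\omega\lesssim\frac1d,\qquad
\int\beta\,\big(g(\theta)^2+g(\theta')^2\big)\,{\rm d}\omega
\lesssim\log(2d)\,\cE(g).
\end{equation}
For fixed $x$, the function $u\mapsto D$ is odd, and it is $12R$-Lipschitz on the
ball $\{r\le4R\}$. Composing it with the projection onto this ball gives an odd
$12R$-Lipschitz function on $\R^d$, which has mean zero under $\cN(0,\sigma^2I)$. By
Gaussian concentration, $\one_{r\le4R}\exp(cdD^2)$ has mean at most $3$ under this
law, with $c=(24R\tau)^{-2}$. On $H$, log-concavity gives
$\pi(\theta)\le\sqrt{e\,\pi(\theta)\pi(\theta')}\le\sqrt e\,\pi(x)$. Changing
variables from $(\theta,u)$ to $(x,u)$, we find
$\E\exp(cdD^2\one_H)\le1+3\sqrt e\le6$. By Jensen's inequality and
Lemma~\ref{smooth}, $\E e^{cd\beta}\le6$. This gives the first bound.

For the second, let
$b(\theta)=\frac12\E_\theta[a\,(\beta(\theta,\theta')+\beta(\theta',\theta))]$, so
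that $0\le b\le C$. Jensen's inequality and the symmetry of $\omega$ give
$\pi(e^{cdb})\le1+\int e^{cd\beta}{\rm d}\omega\le7$. Hence
$1+td\lesssim\log(2/\pi(b>t))$. The second integral in~\eqref{beta} equals
$2\pi(bg^2)$, and by~\eqref{poincare},
\[
\pi(bg^2)=\int_0^C\pi(g^2\one_{b>t})\,{\rm d}t
\lesssim\cE(g)\int_0^C\Big(1+\frac d{1+td}\Big){\rm d}t
\lesssim\log(2d)\,\cE(g).
\]

\step{Step 6: two bounds on $\Lambda$.}
By~\eqref{Lambda} and Lemma~\ref{smooth}, for every bounded $g$,
\[
\Lambda(g)=-\E[j_0\,g(\theta)]+\int k\,\Delta g\,{\rm d}\omega,
\qquad k=\frac{Tj_1+j_2/2}a .
\]
By~\eqref{easy} and~\eqref{key}, $k^2\lesssim N^{-4}+N^{-2}(d^{-1}+\beta)$. Let
$\pi(g)=0$. By~\eqref{S} and~\eqref{easy}, the function
$\theta\mapsto\E_\theta|j_0|$ has $L^2(\pi)$ norm $O(1/(Nd))$. Using
Cauchy--Schwarz, \eqref{poincare} and~\eqref{beta}, we obtain
\begin{equation}\label{L1}
|\Lambda(g)|\lesssim\Big(\frac1{N^2}+\frac1{N\sqrt d}\Big)\sqrt{\cE(g)} .
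\end{equation}
Neither side changes when a constant is added to $g$, so~\eqref{L1} holds for all
bounded $g$.

Next apply the decomposition to $g^2$, again with $\pi(g)=0$. By~\eqref{poincare}
and~\eqref{S} we have $\pi(g^2\one_{S^c})\lesssim\cE(g)$. So~\eqref{easy} gives
$\E[|j_0|\,g(\theta)^2]\lesssim N^{-1/2}\cE(g)$. Also
\[
\Big|\int k\,\Delta(g^2)\,{\rm d}\omega\Big|^2
\le4\cE(g)\int k^2\big(g(\theta)^2+g(\theta')^2\big){\rm d}\omega
\lesssim\Big(\frac d{N^4}+\frac{\log(2d)}{N^2}\Big)\cE(g)^2 .
\]
If $N\ge d^{1/4}$, then $\log(2d)\le4N$, and so
\begin{equation}\label{L2}
|\Lambda(g^2)|\lesssim\Big(\frac{\sqrt d}{N^2}+\frac1{\sqrt N}\Big)\cE(g).
\end{equation}

\step{Step 7: proof of~\eqref{finite}.}
Since $\ell(\theta,\theta+u)+\ell(\theta,\theta-u)\le-r^2/\kappa$ and
$\hat a\le a$,
\[
\hat P(\theta,\{\theta\})\ge\tfrac12\E\big[1-e^{-r^2/(2\kappa)}\big]
\ge c/\kappa=:\varrho .
\]
A random variable $Z$ with $\mathbb P(Z=0)\ge\varrho$ satisfies
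$\Var(Z)\ge\varrho\,\E Z^2$. We apply this to the increment of $g$ in one step of
$\hat P$. For $\pi(g)=0$ it gives
\[
\Var_\pi(\hat Pg)\le\pi\big((\hat Pg)^2\big)
\le\pi(g^2)+\Lambda(g^2)-\varrho\,\E[\hat a\,(\Delta g)^2].
\]
Now $\E[\hat a(\Delta g)^2]=2\cE(g)-\E[\psi(\Delta g)^2]$. Use the first line
of~\eqref{env}, split at $r=R$, and use the symmetry of $\omega$. This gives
\[
\E[\psi(\Delta g)^2]\lesssim N^{-1/2}\big(\cE(g)+e^{-d}\pi(g^2)\big)
\lesssim N^{-1/2}\cE(g).
\]
By this and~\eqref{L2}, there is $1\le K_0\lesssim1$ such that, for
$N\ge K_0d^{1/4}$ and all bounded $g$,
\[
\Var_\pi(\hat Pg)\le\Var_\pi(g)-\varrho\,\cE(g).
\]
Put $V_i=\Var_\pi(\hat P^ig)$ and $\cE_i=\cE(\hat P^ig)$. By~\eqref{poincare},
$V_i\lesssim d\,\cE_i$. Hence $\sqrt{V_n}\le e^{-n/(K_1d)}\sqrt{V_0}$ for some
$K_1\lesssim1$. When $V_i>0$ we also get
\[
\sqrt{\cE_i}\lesssim\sqrt d\,\frac{\cE_i}{\sqrt{V_i}}
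\lesssim\sqrt d\,\big(\sqrt{V_i}-\sqrt{V_{i+1}}\big).
\]
So $\sum_i\sqrt{\cE_i}\lesssim\sqrt{dV_0}$. We have
\[
\mu\hat P^ng-\pi(g)=(\mu-\pi)(\hat P^ng)+\sum_{i<n}\Lambda(\hat P^ig).
\]
The first term is at most $\chi(\mu)\sqrt{V_n}$ in absolute value. By~\eqref{L1},
the sum is $O\big((1/N+\sqrt d/N^2)\sqrt{V_0}\big)$. Taking the supremum over
bounded $g$ with $V_0\le1$ proves~\eqref{finite}.

\step{Step 8: the invariant law.}
For every $N$, Cauchy--Schwarz gives
\[
\hat a\ge a\,\E\frac W{1+W}\ge\frac a{1+\E W^2}\ge\frac a{1+e^{r^2}} .
\]
So $\hat P$ dominates a kernel with a continuous positive density. It is therefore
irreducible and aperiodic, and compact sets are small. Moreover
\[
\hat PU(\theta)-U(\theta)=-\E_\theta[\ell\,\hat a]
\le e^{-1}-\tfrac14\E_\theta[\ell_+\one_{r\le1}].
\]
This tends to $-\infty$ as $|\theta|\to\infty$, because
$\ell\ge-\nabla U(\theta)\cdot u-r^2/2$ and $|\nabla U(\theta)|\to\infty$. By
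Foster's criterion and the aperiodic ergodic theorem
\cite[Theorems 11.3.4 and 13.0.1]{MT}, the chain converges in total variation from
every starting point to a unique $\pi_N$.

If $N\ge K_0d^{1/4}$, then~\eqref{bias} follows from Step 7 with $\mu=\pi$ and
$n\to\infty$. Otherwise $\sqrt d/N^2>K_0^{-2}$, and~\eqref{bias} holds as soon as
$K\ge K_0^2$. $\square$

\bigskip
\noindent{\it Proof of Theorem~\ref{sharp}.}
For bounded $g$ we have $\Lambda(g)=(\pi-\pi_N)(\hat Pg-g)$. Hence
\begin{equation}\label{test}
|\Lambda(g)|\le2\,\|\pi_N-\pi\|\,\sup|\hat Pg-g| .
\end{equation}

For (i) and (ii), take $Y=\{0,1\}$ and $s(y)=y$, so that
$A(\theta)=\log(1+e^\theta)$ and $A''\le1/4$. We observe $y=0$ and take
$\pi_0\propto(1+e^\theta)e^{-U}$, with $U$ chosen below. A direct calculation gives
\[
v=4\big(A'(\theta)-A'(\theta')\big)^2\cosh^2(\theta'/2),\qquad
v'=4\big(A'(\theta)-A'(\theta')\big)^2\cosh^2(\theta/2).
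\]
So $v>v'$ when $|\theta|<\theta'$. Let $g=\one_{(1,\infty)}$. By~\eqref{Lambda},
\[
\Lambda(g)=\iint_{\theta<1<\theta'}\pi(\theta)h(\theta'|\theta)\,j\,
{\rm d}\theta\,{\rm d}\theta' .
\]
Consider a convergent sequence of pairs $(\theta,\theta')$, indexed by $N$, and fix
$t\in\R$. By~\eqref{hinge}, the central limit theorem for bounded triangular arrays
and uniform integrability,
\begin{equation}\label{clt}
\sqrt N\,\psi_W(t/\sqrt N)\longrightarrow\E(\sqrt v\,Z-|t|)_+,
\qquad Z\sim\cN(0,1),
\end{equation}
where $v$ is evaluated at the limiting pair. The right side has integral $v/2$ over
$t\in\R$.

(i) Take $\Theta=[0,2]$, $U=0$ and $h=1/2$. Then $\ell=0$, and $\sqrt Nj$ converges
boundedly to $(\sqrt{v'}-\sqrt v)\,\E Z_+$. This is negative on the domain of
integration. So $\sqrt N\Lambda(g)$ has a non-zero limit, and we apply~\eqref{test}.

(ii) Take $U=(\theta-1)^2/2$, for which $\pi_0$ is log-concave. For the first model
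let $\Theta=[0,2]$ and $h=1/2$. For the second let $\Theta=\R$, with $h$ as in
{\bf (B3)} and $L=1$. Substitute
\[
\theta=1-\frac u2-\frac t{u\sqrt N},\qquad\theta'=\theta+u .
\]
Then $\ell=t/\sqrt N$ and
${\rm d}\theta\,{\rm d}\theta'={\rm d}u\,{\rm d}t/(u\sqrt N)$. The
bound~\eqref{env} used only {\bf (B1)}, so it applies to both models. It shows that
the region $|\ell|>1$ contributes $O(N^{-2})$ to $\Lambda(g)$. On $|\ell|\le1$ it
bounds the integrand of $N\Lambda(g)$ by $Ce^{17u^2}h\,\Psi(t/u)$, which is
integrable in $(u,t)$. By~\eqref{clt} and dominated convergence,
\[
N\Lambda(g)\longrightarrow
\int\pi(\theta)h(\theta'|\theta)\,\frac{v'-v}{2u}\,{\rm d}u<0,
\qquad(\theta,\theta')=\Big(1-\frac u2,1+\frac u2\Big).
\]
The integral is over $(0,2)$ for the first model and over $(0,\infty)$ for the
second. Again we apply~\eqref{test}.

(iii) Constants depend only on $\tau$, and we take $N\ge N_0$ and $d\ge N_0N^2$ with
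$N_0$ large. Here $A=|\theta|^2/4$ and $U=|\theta|^2/2$. The weight $W=W_r$ is an
average of $N$ copies of $X_r=\exp(rZ/\sqrt2-r^2/4)$, with $Z\sim\cN(0,1)$. So
$v=e^{r^2/2}-1$ and $\E(X_r-1)^3=3v^2+v^3$.

{\it A drift of order $N^{-2}$.}
Let $p_r$ be the $\cN(-r^2/2,r^2)$ density, and put
\[
F(w)=\int\lambda\min(1,e^\lambda w)\,p_r(\lambda)\,{\rm d}\lambda,
\qquad c_N(r)=\E F(W_r).
\]
The function $\min(1,e^\lambda)p_r(\lambda)$ is even, so $F(1)=0$. As
in~\eqref{Fpp},
\[
F''(w)=p_r(0)\,w^{-3/2}\,(\log w)\,e^{-(\log w)^2/(2r^2)} .
\]
Hence $F''(1)=0$, $F'''(1)=p_r(0)$ and $F''''(1)=-4p_r(0)$. The fifth derivative is
bounded on $(0,\infty)$, uniformly in $r\in[\tau/2,2\tau]$. For such $r$, Taylor's
formula and~\eqref{moments} give
\begin{equation}\label{cN}
c_N(r)=p_r(0)\Big(\frac{3v^2+v^3}{6N^2}-\frac{4\cdot3v^2}{24N^2}\Big)+O(N^{-5/2})
=\frac{p_r(0)\,v^3}{6N^2}+O(N^{-5/2}).
\end{equation}

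We test against $g=\phi((U-d/2)/\sqrt d)$. Here $\phi$ is a fixed smooth function
whose derivative is positive on $(-1,1)$ and zero elsewhere.

{\it Lower bound on $|\Lambda(g)|$.}
Since $\pi P=\pi$, we have $\Lambda(g)=-\E[\psi\,\Delta g]$. Put
$t=\theta\cdot u/r$ and $\rho=(|\theta|^2-t^2-d)/(2\sqrt d)$. Then $t$, $\rho$ and
$u$ are independent, $t\sim\cN(0,1)$, and $\ell=-rt-r^2/2$. Also
\[
\Delta g=-\ell\,\phi'(\rho)/\sqrt d+O\big(|\ell|(t^2+|\ell|)/d\big).
\]
By~\eqref{loss1}, $|\ell|\psi\le2(1+|\ell|)v/N$. Given $u$, the variable $\ell$ has
density $p_r$, so $\E[\ell\psi\,|\,u]=-c_N(r)$. Therefore
\[
\Lambda(g)=-\frac{\E\phi'(\rho)\;\E c_N(r)}{\sqrt d}+O\Big(\frac1{Nd}\Big).
\]
By the central limit theorem, $\E\phi'(\rho)\ge c$. The event
$r\notin[\tau/2,2\tau]$ has probability $O(1/d)$. By the bound on $|\ell|\psi$ and
Cauchy--Schwarz, it contributes $O(1/(N\sqrt d))$ to $\E c_N(r)$. So~\eqref{cN} and
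$d\ge N_0N^2$ give
\begin{equation}\label{num}
|\Lambda(g)|\ge\frac c{N^2\sqrt d}.
\end{equation}

{\it Upper bound on $|\hat Pg-g|$.}
There are three cases.

If $|\theta|>3\sqrt d$, then $\Delta g\ne0$ requires $r>\sqrt d$, which has
probability $O(1/d)$.

If $|\theta|\le3\sqrt d$ and $|U(\theta)-d/2|>2\sqrt d$, then $\Delta g\ne0$ requires
$|\ell|>\sqrt d$. This also has probability $O(1/d)$, because
$\E_\theta\ell^2\le C$.

Finally let $|U(\theta)-d/2|\le2\sqrt d$. By Taylor's formula,
\[
|\hat Pg(\theta)-g(\theta)|\le C|\E_\theta[\ell\,\hat a]|/\sqrt d+C/d .
\]
Put $\ell_0=-\tau\,\theta\cdot u/(\sigma|\theta|)-\tau^2/2$, which has density
$p_\tau$. Since $\sigma|\theta|=\tau+O(d^{-1/2})$, both $\ell-\ell_0$ and $r-\tau$
are $O(d^{-1/2})$ in $L^2$ given $\theta$. Construct $W_r$ and $W_\tau$ from the same
normal variables. As $X_r$ is the density of $\cN(r/\sqrt2,1)$ with respect to
$\cN(0,1)$, we have $\E[\,|W_r-W_\tau|\mid u]\le|r-\tau|$. Moreover
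\[
\big|\ell\min(1,e^\ell W_r)-\ell_0\min(1,e^{\ell_0}W_\tau)\big|
\le(1+|\ell_0|)|\ell-\ell_0|+|\ell_0|e^{\ell_0}|W_r-W_\tau| .
\]
Hence $\E_\theta[\ell\,\hat a]=c_N(\tau)+O(d^{-1/2})$.

By~\eqref{cN}, the three cases give
$\sup|\hat Pg-g|\le C\{1/d+1/(N^2\sqrt d)\}$. With~\eqref{test} and~\eqref{num},
\[
\|\pi_N-\pi\|\ge c\,\frac{\sqrt d/N^2}{1+\sqrt d/N^2}
\ge\frac c2\min\{1,\sqrt d/N^2\}.\quad\square
\]

\end{document}
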